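# Sharp Limits of Fiber-Based Bayes Rules for Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Saad recently gave a Bayes rule for conditioning a probabilistic program on an exact observation. The rule reads only the prior, the *fiber* of traces that produce the observation, and the derivative of the observation map on that fiber. It assumes that the map is $C^1$ and has constant rank on each program path.

This article determines how far these assumptions can be weakened on three regularity scales. On each scale, the rule extends up to a threshold. Beyond the threshold, every measurable rule that reads the same data, even with derivatives of all orders, has worst-case total variation error one. For Sobolev maps on open domains with rank $m\ge1$ almost everywhere, the threshold separates gradient tails $o(\lambda^{-m-1})$ from $O(\lambda^{-m-1})$. For observations with a density on $\mathbb R^n$, computed from $d>n$ continuous samples, it separates $C^{d-n,1}$ from $\bigcap_{\alpha<1}C^{d-n,\alpha}$. For Denjoy–Carleman classes with no rank or density assumption, it is quasianalyticity. The last lower bound also holds for measurable algorithms that adaptively inspect finitely many other traces and fibers.

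## 1 Introduction

A probabilistic program draws a trace $X$ and computes an observation $Z=t(X)$. Inference asks for the law of $X$ given $Z=z$. When $Z$ is discrete, we restrict the prior to the fiber $t^{-1}(z)$ and normalize. The behavior of the program on other traces plays no role.

For continuous observations, one must also account for how $t$ distorts volume. This paper asks when derivatives along the fiber carry enough information to do so.

### 1.1 Conditioning with the Coarea Formula

Saad [18] treats programs with countably many paths $\pi$. Each path has a prior density $p_\pi$ and a $C^1$ observation map of constant rank $m_\pi$ on an open subset of $\mathbb R^{d_\pi}$. With respect to $(d_\pi-m_\pi)$-dimensional Hausdorff measure on the fiber, the posterior has density

$$p(\pi,w\mid z)\ \propto\ \frac{p_\pi(w)}{J_\pi(w)}\,\mathbf 1[m_\pi=\operatorname{rank}(z)].\tag{1}$$

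Here $J_\pi$ is the product of the nonzero singular values of the derivative, and $\operatorname{rank}(z)$ is the least rank of a path whose image contains $z$. For maps outside this class, Saad suggests splitting the domain into pieces that satisfy the hypotheses.

### 1.2 Conditioning without Constant Rank

Splitting can fail even for smooth monotone maps. Let $g$ be smooth and strictly increasing, with all derivatives zero on a set $K\subset(0,1)$ of positive measure. Consider this program, with constants $a>0$ and $c$.

```
b = sample bernoulli(0.5)
w = sample uniform(0,1)
if b == 0
  return g(w)
else
  return g(a*w + c)
```

Suppose we observe $g(y)$, where $y\in K$ and $y=au+c$ for some $u\in(0,1)$. Since $g$ is injective, the second branch has posterior probability $1/(1+a)$. The fiber consists of the traces $(0,y)$ and $(1,u)$. Both have rank zero, so (1) measures them by length and returns $0/0$. Higher derivatives vanish too, and the pair $(y,u)$ is compatible with every slope $a$.

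Ambiguity at one observation proves little, since a rule need only be correct almost surely. Our lower bounds produce ambiguity at most observations drawn from the program.

### 1.3 This Work: Three Regularity Thresholds

We compare a pointwise form of (1) with all rules that see the prior, the entire fiber, and every derivative along it.

| Standing assumption | The pointwise rule is sound | Every measurable rule has worst-case error 1 |
|---|---|---|
| Sobolev maps of rank $m\ge1$ a.e. on an open domain | $\lambda^{m+1}\operatorname{vol}\{\lVert Dt\rVert>\lambda\}\to0$ | $\lambda^{m+1}\operatorname{vol}\{\lVert Dt\rVert>\lambda\}$ bounded |
| $Z\in\mathbb R^n$ has a density, with $d>n$ continuous samples | $C^{d-n,1}$ | $\bigcap_{\alpha<1}C^{d-n,\alpha}$ |
| Maps in a Denjoy–Carleman class | Every quasianalytic class | Every other class |

**Scope.** The lower bounds place no limit on computation. They do not apply to systems that read the program text. They require a measurability hypothesis, whose role is explained in Remark 2.4. The counterexamples in the first row have point discontinuities.

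**Contributions.**

**(C1)** We prove a constant-rank theorem for Lipschitz and Sobolev maps, use it to extend (1), and show that its tail condition is sharp (§3).

**(C2)** We show that a density for the observation does not rescue any measurable rule below the Hölder exponent of Sard's theorem (§4).

**(C3)** In every non-quasianalytic Denjoy–Carleman class, we rule out even measurable algorithms that make finitely many further adaptive probes (§5).

The positive entries in the last two rows follow quickly from classical theorems. The new results are the first positive entry and the three lower bounds. Section 6 discusses language design and §7 discusses related work.

## 2 Probabilistic Programs and Fiber Rules

We write $|A|$ for Lebesgue measure and $\mathcal H^k$ for Hausdorff measure. A set is *countably $m$-rectifiable* if countably many Lipschitz images of subsets of $\mathbb R^m$ cover it up to an $\mathcal H^m$-null set.

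### 2.1 Programs and Rules

**Definition 2.1.** A *program* $P$ has a countable set of paths $\pi$. Each path has an open domain $\Omega_\pi\subset\mathbb R^{d_\pi}$, a Borel density $p_\pi\ge0$, and a Borel observation map $t_\pi:\Omega_\pi\to\mathbb R^n$, with $\sum_\pi\int p_\pi=1$. These define a prior $\mu$ and a map $t$ on the trace space $\mathsf X=\coprod_\pi\Omega_\pi$. We write $\nu$ for the law of $Z=t(X)$ and $\mu(\cdot\mid z)$ for the disintegration.

This is the path semantics of [18] for a fixed output length. Discrete samples are absorbed into the path label, and guards are absorbed into the density.

A polynomial $T$ of degree at most $k$ is an *approximate Taylor polynomial of order $k$* for $t$ at $w$ if $T(w)=t(w)$ and $|t(w')-T(w')|/|w'-w|^k$ has approximate limit zero at $w$. It is unique when it exists, and it is the usual Taylor polynomial when $t$ is $C^k$.

**Definition 2.2.** The *record* $\operatorname{Rec}(P,z)$ consists of the prior, the value $z$, the fiber $t^{-1}(z)$, and all approximate Taylor polynomials of $t$ that exist at points of the fiber. A *fiber rule* maps each record to a probability measure on traces.

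A *probing rule* starts with $\operatorname{Rec}(P,z)$ and may request more records before answering. Each request is either $\operatorname{Rec}(P,z')$ for a chosen value $z'$, or $\operatorname{Rec}(P,t(x'))$ for a chosen trace $x'$. Its choices may depend on earlier records and a random seed. Its output is averaged over the seed.

A *Borel family* $(P_\theta)$ has a standard Borel parameter space, a common prior, and jointly Borel observation maps.

**Definition 2.3.** A rule is *measurable* if, along every Borel family, its decision on $\operatorname{Rec}(P_\theta,z_1),\dots,\operatorname{Rec}(P_\theta,z_k)$ is universally measurable in $(\theta,z_1,\dots,z_k)$ and the seed. Writing $R_z$ for its output, its error is

$$\operatorname{err}(R,P)=\int\sup_A|R_z(A)-\mu(A\mid z)|\,\nu(dz)\in[0,1].$$

A rule is *sound* for $P$ if $R_z=\mu(\cdot\mid z)$ for $\nu$-a.e. $z$. A class of programs is *opaque* if every measurable fiber rule has $\sup_P\operatorname{err}(R,P)=1$ on that class.

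**Remark 2.4.** No countable list of counterexamples refutes all fiber rules. For two programs with the same prior, the set of values over which their fibers agree is coanalytic, hence universally measurable. Over any Borel subset of it, the joint laws of $(X,Z)$ agree, so the posteriors agree almost everywhere. Returning the posterior of the first listed program consistent with the record is therefore sound for the whole list. Under the continuum hypothesis, a list of length $\omega_1$ gives a sound rule for all programs. Our theorems show that this rule is not measurable.

### 2.2 The Pointwise Bayes Rule

Let $\mathsf X_m$ be the set of traces where $t$ has an approximate derivative of rank $m$. Let $J$ be the product of its nonzero singular values. Define

$$\kappa_m(A\mid z)=\sum_{\pi:\,d_\pi\ge m}\ \int_{A\cap\mathsf X_m\cap t_\pi^{-1}(z)}\frac{p_\pi}{J}\,d\mathcal H^{d_\pi-m}.$$

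The *pointwise rule* $R^*$ selects the least $m$ with $\kappa_m(\mathsf X\mid z)>0$ and normalizes $\kappa_m(\cdot\mid z)$. If this is impossible, it returns the prior. It is a measurable fiber rule, because approximate derivatives are jointly Borel along Borel families and Hausdorff measures of Borel sections are universally measurable [6].

The following criterion is the argument of [18] with its hypotheses isolated. All remaining proofs are in Appendices A and B.

**Proposition 2.5.** *Suppose $t$ is approximately differentiable $\mu$-a.e. Suppose also that, for each $m$, it sends $\mu$-almost all of $\mathsf X_m$ into a countably $m$-rectifiable Borel set $\Gamma_m$. Then $R^*$ is sound.*

## 3 Conditioning with Nonsmooth Observation Maps

In [18], the set $\Gamma_m$ comes from the $C^1$ constant-rank theorem. Our replacement needs no continuity of the derivative.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^d$ be open, let $m\ge1$, and let $f\in W^{1,1}_{\rm loc}(\Omega;\mathbb R^n)$ have $\operatorname{rank}Df\le m$ a.e. Suppose that, for each compact $S\subset\Omega$,*

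$$\lim_{\lambda\to\infty}\lambda^{m+1}\,\bigl|\{w\in S:|Df(w)|>\lambda\}\bigr|=0.\tag{2}$$

*Then there is a countably $m$-rectifiable Borel set containing $f(w)$ for a.e. $w$ with $\operatorname{rank}Df(w)=m$.*

The proof compares the images of parallel $m$-dimensional slices. The rank bound gives a conservation law, which forces the signed image measures of nearby slices to be close in total variation.

**Corollary 3.2.** *Suppose each $t_\pi$ is in $W^{1,1}_{\rm loc}$, has rank $m_\pi$ a.e. on $\Omega_\pi$, and satisfies (2) with $m=m_\pi$. Then $R^*$ is sound.*

Condition (2) holds for locally Lipschitz maps and for maps in $W^{1,m+1}_{\rm loc}$. The limit in it cannot be replaced by a bound.

**Theorem 3.3.** *Fix $m\ge1$. The class of programs whose observation maps lie in $W^{1,1}((0,1)^{m+1};\mathbb R^{m+1})$, have rank $m$ a.e., and satisfy $\sup_\lambda\lambda^{m+1}|\{|Dt_\pi|>\lambda\}|<\infty$ is opaque.*

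These maps belong to $W^{1,p}$ for every $p<m+1$, so the Sobolev exponent is also sharp.

## 4 Conditioning on Observations with a Density

We now let the rank vary. The observation in §1.2 has a singular component, so one might hope that excluding such components is enough. It is enough when the observation map has sufficiently many derivatives.

**Theorem 4.1.** *Suppose $Z$ has a Lebesgue density on $\mathbb R^n$ and each $t_\pi$ is locally $C^{k_\pi,1}$, where $k_\pi=\max(d_\pi-n,0)$. Then $R^*$ is sound.*

**Theorem 4.2.** *Fix $d>n\ge1$. The class of programs for which $Z$ has a Lebesgue density on $\mathbb R^n$ and every observation map lies in $\bigcap_{\alpha<1}C^{d-n,\alpha}((0,1)^d;\mathbb R^n)$ is opaque.*

A counterexample to Sard's theorem does not by itself give this result. Its fibers also contain regular hypersurfaces, and the gradients there can reveal the posterior mass of a critical point. Our construction prescribes these gradients in advance and randomizes the positions of the hypersurfaces.

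## 5 Conditioning with Smooth Observation Maps

Finally, we drop both the rank and density assumptions. Let $M=(M_k)$ be nondecreasing and log-convex, with $M_0=1$. The *Denjoy–Carleman class* $C^M$ consists of the smooth maps that satisfy $|\partial^\alpha f|\le C^{|\alpha|+1}|\alpha|!\,M_{|\alpha|}$ on each compact set, with $C$ independent of $\alpha$.

The class is *quasianalytic* if a member on a connected domain must vanish whenever its Taylor series at some point is zero. By the Denjoy–Carleman theorem [19], this holds exactly when

$$\sum_{k\ge0}\frac{M_k}{(k+1)M_{k+1}}=\infty.\tag{3}$$

**Theorem 5.1.** *If $C^M$ is quasianalytic, then $R^*$ is sound for every program with observation maps in $C^M$.*

Let $\mathcal S_M$ be the class of programs that choose uniformly among finitely many branches, draw one uniform sample from $(0,1)$, and return a strictly increasing $C^M$ function of it, depending on the branch. Every fiber of such a program is finite.

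**Theorem 5.2.** *Suppose $C^M$ is not quasianalytic. Every measurable probing rule that halts almost surely on each program in $\mathcal S_M$ satisfies*

$$\sup_{P\in\mathcal S_M}\operatorname{err}(R,P)=1.$$

*In particular, $\mathcal S_M$ is opaque.*

The number of probes need not be bounded. The proof hides the posterior at a scale below the spacing of the rule's probes. Random offsets prevent exact real answers from revealing that scale.

## 6 Language Design Considerations

**Nonsmooth primitives.** A Lipschitz observation map of almost everywhere constant rank need not be split into $C^1$ pieces. The rank condition must hold on an open domain, however. In §1.2, branching on whether the derivative vanishes still gives $0/0$.

**Loops.** A loop can draw arbitrarily many samples. Thus no fixed finite order of smoothness guarantees a sound measurable fiber rule, even when the observation has a density.

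**User-defined primitives.** Automatic differentiation and an exact fiber solver do not give a nontrivial error guarantee for arbitrary smooth primitives. Further information is needed, such as a declaration that a primitive is injective. In §1.2, that declaration would let a compiler cancel $g$.

## 7 Related Work

### 7.1 Geometric Formulas for Conditioning

Diaconis, Holmes, and Shahshahani [8] and Da Costa, Pförtner, and Cockayne [5] derive conditional densities on regular fibers. Saad [18] handles countably many paths of differing ranks. The rule $R^*$ is Saad's formula with the rank evaluated pointwise.

Ackerman, Freer, and Roy [2] show that conditioning can be noncomputable. Our obstruction concerns missing information, so it also applies to noncomputable rules.

### 7.2 Rank Constraints and Rectifiability

The coarea formulas of Federer, Ohtsuka, Karmanova, and Reichel assume a rectifiable or $\mathcal H^m$-$\sigma$-finite target. So does the recent implicit function theorem of Esmayli, Goldstein, and Hajłasz [10], who survey those results. Theorem 3.1 derives the required rectifiability from the rank bound, for Euclidean targets and open domains. In rank one, a related structure theorem factors Lipschitz maps through trees [11].

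Our proof uses the Piola identity and Lipschitz truncation [1], following a familiar method for Jacobians under weak tail bounds. The exponent $m+1$ is already known to govern the existence of Sobolev homeomorphisms of low rank [12, 17]. Theorem 3.3 uses a simpler map, built from Federer–Fleming radial projections, to rule out every measurable fiber rule.

### 7.3 Critical Sets and Gluing of Versions

Whitney [20] constructed a $C^1$ function with an interval of critical values. Alberti, Bianchini, and Crippa [3] and Dribas, Golovnev, and Gusev [9] constructed planar $C^{1,\alpha}$ functions for which the critical set contributes an absolutely continuous part to the image measure. Our nested boxes follow [9]. The randomized transitions and the resulting bound against arbitrary measurable fiber rules are new here.

De Pauw [7] studies when almost everywhere defined functions can be glued. The crossing lines in §1.2 resemble his vertical–horizontal method, and the use of the continuum hypothesis in Remark 2.4 is a standard gluing argument of that kind.

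## A Technical Lemmas

The hard programs have $N\ge2$ equally likely paths. We write $B$ for the path and $W$ for the continuous sample, which is uniform on a unit cube. Distances between laws are in total variation, and constants in $O(1/N)$ are absolute.

**Lemma A.1.** *If $C^M$ is not quasianalytic and $\varepsilon>0$, there is a strictly increasing $g\in C^M(\mathbb R)$ such that $K=\{g'=0\}$ satisfies $|\mathbb R\setminus K|<\varepsilon$. All derivatives of $g$ vanish at each density point of $K$.*

*Proof.* For a summable sequence $a_0\ge a_1\ge\dots>0$, there is a smooth $v\ge0$ of integral one, supported in $[0,\sum a_j]$, with $|v^{(k)}|\le2^k/(a_0\cdots a_k)$ [15, Theorem 1.3.5].

Take $a_0=\delta$ and $a_j=\min(\delta,M_{j-1}/(jM_j))$. Since (3) fails, $\sum a_j\to0$ as $\delta\to0$. Only finitely many terms equal $\delta$, so a positive multiple of $v$ satisfies $|v^{(k)}|\le2^kk!M_k$ for all $k$.

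Place one such bump $v_i$ at the $i$th rational, with supporting intervals of total length less than $\varepsilon$. Put $g'=\sum_{i\ge1}2^{-i}v_i$, so $g\in C^M$. Every open interval contains the support of some bump, so $g$ is strictly increasing. By Rolle's theorem, $g'$ vanishes to infinite order at each accumulation point of its zeros. ∎

**Lemma A.2.** *Fix a measurable rule and a Borel family. Suppose that, on a Borel set of tuples $(\theta,z_1,\dots,z_k)$, the records are determined by a Borel statistic $V$ with values in a standard Borel space. Then the rule's decision there is a universally measurable function of $V$ and the seed.*

*Proof.* By the Jankov–von Neumann theorem [16, 18.1], $V$ has a universally measurable right inverse on its analytic range. Compose the decision with this inverse, and extend it by a constant outside the range. ∎

**Lemma A.3.** *Draw $\theta$ at random and run $P_\theta$. Suppose a Borel function $\hat b(\theta,Z)$ equals $B$ with probability at least $1-\delta$. Suppose a measurable rule puts expected mass at most $\delta$ on path $B$. Then $\operatorname{err}(R,P_\theta)\ge1-3\delta$ for some $\theta$.*

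*Proof.* The posterior puts expected mass at least $1-\delta$ on path $\hat b$. The rule puts expected mass at most $2\delta$ there. Hence the error, averaged over $\theta$, is at least $1-3\delta$. ∎

Let $q$ be the 1-periodic function equal to $1/N+(N-1)\mathbf 1_{[0,1/N)}$ on $[0,1)$. It has mean one and values in $[1/N,N]$. The function $\Lambda(v)=\int_0^v(q-1)$ is periodic and satisfies $|\Lambda|\le1$.

For a tuple $F=(F_1,\dots,F_N)$ of increasing bijections of $\mathbb R$, a *value probe* at $y$ returns $(y,F(y))$. A *trace probe* at $(b,w)$ returns the same pair at $y=F_b^{-1}(w)$.

**Lemma A.4.** *Let $s:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz. Let $f_1,\dots,f_N$ be Lipschitz with $|f_b'-1|\le1/(2N)$ a.e., and let $0<2\eta<a$. Draw $\xi\in[0,a]^N$ and $\phi\in[0,1]$ independently and uniformly, and put*

$$e_b(y)=\eta\,\Lambda\bigl(s(y)/\eta+\phi+b/N\bigr).$$

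*For any fixed probe, the answers for $F=f+\xi$ and $F=f+\xi+e$ have laws within $2N\eta/a$.*

*Proof.* Each $f_b+e_b$ has slope at least $1/(2N)$, so both probes are defined. Let $E$ be the set of answers $(y,u)$ with $\eta\le u_c-f_c(y)\le a-\eta$ for every $c$. Under the first law, $E$ has probability $(1-2\eta/a)^N\ge1-2N\eta/a$. It suffices to show that the laws agree on $E$.

For a value probe, both densities of $u$ on $E$ equal $a^{-N}$. For a trace probe at $(b,w)$, condition on $\phi$ and change variables from $\xi$ to $(y,(u_c)_{c\ne b})$. The two densities on $E$ are $a^{-N}f_b'(y)$ and $a^{-N}(f_b'+e_b')(y)$. They agree after averaging over $\phi$, because $q-1$ has mean zero. ∎

**Lemma A.5.** *There is a random tuple $F$, with all slopes in $[1/N,N]$, having the following properties. Draw $B$ and $U\in(0,1)$ uniformly, independently of each other and of $F$. Put $Y=F_B^{-1}(U)$ and $V=(Y,F(Y))$.*

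1. *A Borel function of $(F,Y)$ equals $B$ with probability at least $1-3/N$.*
2. *The law of $(B,V)$ is within $3/N$ of that of $(B,V^\circ)$, where $V^\circ$ is independent of $B$. Each coordinate of $V^\circ$ lies in $(0,1)$ and has density at most 2.*

*Proof.* Use $F=f+\xi+e$ from Lemma A.4, with $f_b(y)=s(y)=y$, $a=1/N$, and $\eta=N^{-3}$. For a.e. $y$, exactly one index $\hat b$ has $F_{\hat b}'(y)>1/N$. Given $F$, the density of $(B,Y)$ at every other index is at most $N^{-2}$. Since $Y\in[-1,2]$, the first claim follows.

The variable $V$ is the answer to a trace probe at $(B,U)$. Deleting $e$ therefore changes the law of $(B,V)$ by at most $2/N$. After this deletion, $Y=U-\xi_B$. The event $0<Y<1-a$ has probability $1-a$ for every $(B,\xi)$. Conditional on it, $Y$ is uniform and independent of $(B,\xi)$. Take $V^\circ=(Y,(Y+\xi_b)_b)$ under this conditioning. ∎

## B Deferred Proofs

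### B.1 Proof of Proposition 2.5

The set where $t_\pi$ is approximately differentiable is a countable union of bounded measurable sets on which $t_\pi$ is Lipschitz [13, 3.1.8]. Apply the coarea formula for Lipschitz maps into rectifiable sets [13, 3.2.22] to these pieces. For Borel sets $A$ and $S$, it gives

$$\mu(A\cap\mathsf X_m\cap t^{-1}(S))=\int_{S\cap\Gamma_m}\kappa_m(A\mid z)\,d\mathcal H^m(z).$$

Thus $\nu_m=t_\#(\mu|_{\mathsf X_m})$ has density $\kappa_m(\mathsf X\mid\cdot)$ with respect to $\mathcal H^m|_{\Gamma_m}$. The measures $\nu_m$ are mutually singular, since $\mathcal H^m(\Gamma_j)=0$ for $j<m$. Hence the posterior is the normalization of $\kappa_m(\cdot\mid z)$ for $\nu_m$-a.e. $z$.

It remains to check that $R^*$ selects this $m$. If $d_\pi\ge m$, Eilenberg's inequality [13, 2.10.25] shows that $\mathcal H^m$-almost every fiber meets each Lipschitz piece in finite $\mathcal H^{d_\pi-m}$ measure. If $d_\pi<m$, almost every fiber misses the pieces. In both cases, the path contributes zero to $\kappa_j$ for every $j<m$. ∎

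### B.2 Proof of Theorem 3.1 and Corollary 3.2

A Sobolev map is Lipschitz on each of countably many compact sets that cover almost all of its domain. So a Sobolev map of $m$ variables sends almost every point into a countably $m$-rectifiable Borel set. This settles $d=m$, and the case $d<m$ is vacuous. Assume $d>m$.

**Conservation law.** Fix orthonormal coordinates $(x,y)\in\mathbb R^m\times\mathbb R^{d-m}$ and a linear map $L:\mathbb R^n\to\mathbb R^m$. Set

$$v=Lf,\qquad j=\det D_xv,\qquad\zeta_i=\operatorname{adj}(D_xv)\,\partial_{y_i}v.$$

The function $j$ and the entries of $\zeta_i$ are fixed linear combinations of the $m\times m$ minors of $Df$. They are locally integrable, because (2) implies $|Df|^m\in L^1_{\rm loc}$. We claim that every $\varphi\in C_c^\infty(\mathbb R^n)$ satisfies, in distributions,

$$\partial_{y_i}(\varphi(f)j)-\operatorname{div}_x(\varphi(f)\zeta_i)=0.\tag{4}$$

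For a smooth map, the Piola identity shows that the left side equals

$$\det D_{(x,y_i)}(Lf,\varphi\circ f).\tag{5}$$

Mollification extends this equality to Lipschitz maps.

Now work on a ball compactly contained in $\Omega$. Lipschitz truncation [1] gives a $C\lambda$-Lipschitz map $f_\lambda$ with

$$|\{f_\lambda\ne f\}|\le\frac C\lambda\int_{\{|Df|>\lambda/2\}}|Df|=o(\lambda^{-m-1}).$$

Almost everywhere on $\{f_\lambda=f\}$, the derivatives agree, so the rank bound makes (5) vanish for $f_\lambda$. Elsewhere, (5) is $O(\lambda^{m+1})$. It therefore tends to zero in $L^1$.

The expressions differentiated in (4), formed for $f_\lambda$, converge in $L^1$ to those for $f$. Indeed, their differences are bounded by $C(\lambda^m+|Df|^m)\mathbf 1_{\{f_\lambda\ne f\}}$. This proves (4).

**Comparison of slices.** Let $\Omega_r=\mathbb B_r\times\mathbb B_r'\Subset\Omega$ be a product of balls of radius $r$. Let $\chi_r(x)$ be a fixed nonzero, nonnegative smooth bump, rescaled to $\mathbb B_r$. Define the signed measures

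$$\sigma_y=f(\cdot,y)_\#\bigl(\chi_r\,j(\cdot,y)\,dx\bigr),\qquad\bar\sigma=\frac1{|\mathbb B_r'|}\int_{\mathbb B_r'}\sigma_y\,dy.$$

By (4), the function $y\mapsto\int\varphi\,d\sigma_y$ belongs to $W^{1,1}(\mathbb B_r')$. Its gradient is bounded by $\|\varphi\|_\infty G(y)$, where

$$G(y)=\frac Cr\int_{\mathbb B_r}|\zeta(x,y)|\,dx.$$

Apply the pointwise Poincaré inequality [14, Lemma 7.16] to a countable set of test functions dense in $C_0(\mathbb R^n)$. For a.e. $y$, we obtain

$$\|\sigma_y-\bar\sigma\|\le C\int_{\mathbb B_r'}|y-y'|^{1-(d-m)}G(y')\,dy'.$$

The integral of the right side over $y$ is at most $C\int_{\Omega_r}|\zeta|$. We can therefore choose $y$ such that $f(\cdot,y)$ is Sobolev and $|\mathbb B_r'|\,\|\sigma_y-\bar\sigma\|\le C\int_{\Omega_r}|\zeta|$. The measure $\sigma_y$ is carried by a countably $m$-rectifiable Borel set $\Gamma_r$. Evaluating on its complement gives

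$$\left|\int_{\Omega_r\cap\{f\notin\Gamma_r\}}\chi_r\,j\right|\le C\int_{\Omega_r}|\zeta|,\tag{6}$$

with $C$ independent of $r$.

**Exhaustion.** Let $E=\{\operatorname{rank}Df=m\}$. Among countably $m$-rectifiable Borel sets, choose $\Gamma$ to maximize the Gaussian measure of $E\cap f^{-1}(\Gamma)$. A countable union attains the supremum. Put $A=E\setminus f^{-1}(\Gamma)$. By maximality, $A$ meets the preimage of every such rectifiable set in a null set.

Suppose $|A|>0$. Choose a density point $w_0\in A$ that is a Lebesgue point of all $m\times m$ minors. Choose the $y$-coordinates along $\ker Df(w_0)$, and choose $L$ with $LD_xf(w_0)=I$. Center $\Omega_r$ at $w_0$. Then

$$\int_{\Omega_r}(|j-1|+|\zeta|)=o(r^d).$$

Almost all of $A$ lies in $\{f\notin\Gamma_r\}$. The left side of (6) is thus at least $cr^d-o(r^d)$ for a fixed $c>0$, while the right side is $o(r^d)$. This contradiction proves the theorem.

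For the corollary, Sobolev maps are approximately differentiable a.e., with approximate derivative equal to the weak derivative. A map of rank zero is a.e. constant on each component of its domain. The theorem handles the other paths, and Proposition 2.5 applies. ∎

### B.3 Proof of Theorem 3.3

Take $g$ and $K$ from Lemma A.1, with $M_k=k!$ and $\varepsilon=1/N$. For each component $I$ of $\mathbb R\setminus K$, tile $\mathbb R^m\times\bar I$ by cubes of side $|I|$. In each cube $Q$, let $\rho$ be the radial projection from its center $c_Q$ onto its boundary. Let $\rho$ fix the centers and all of $\mathbb R^m\times K$.

On $Q$ we have $|D\rho(w)|\le C|I|/|w-c_Q|$, so

$$|Q\cap\{|D\rho|>\lambda\}|\le C\lambda^{-m-1}|Q|.$$

The map $\rho-\mathrm{id}$ vanishes on $\partial Q$. Since $m+1\ge2$, the function $(\rho-\mathrm{id})\mathbf 1_Q$ has $W^{1,1}$ norm at most $C|Q|$. Summing over cubes shows that $\rho\in W^{1,1}_{\rm loc}$, that $D\rho=I$ a.e. on $\mathbb R^m\times K$, and that the required tail bound holds on bounded sets.

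Put $f=(\mathrm{id}\times g)\circ\rho$. It has rank $m$ a.e. on $\mathbb R^m\times K$, where $g'=0$. At almost every point of a cube, $\rho$ is a submersion onto the interior of a face. The map $\mathrm{id}\times g$ is an immersion on that interior, because $g'>0$ on $I$. Hence $f$ has rank $m$ a.e.

With $F$ from Lemma A.5, define

$$t_b(x,u)=f(x,F_b^{-1}(u)),\qquad(x,u)\in(0,1)^m\times(0,1).$$

A bi-Lipschitz change of variables preserves the stated hypotheses. Write $W=(X_0,U)$, and define $Y$ and $V$ as in Lemma A.5.

With probability $1-O(1/N)$, the point $Y$ is a density point of $K$. It then lies outside every $\bar I$, so $Z=(X_0,g(Y))$. In particular, $Z$ determines $Y$, and $(F,Z)$ predicts $B$ with probability $1-O(1/N)$.

On the same event, the fiber in path $b$ is the single point $(X_0,F_b(Y))$, or is empty if that point lies outside the cube. The set $\mathbb R^m\times F_b(K)$ has density one at this point, and $g$ is flat at $Y$. Thus every approximate Taylor polynomial of positive order there is $(x,u)\mapsto(x,g(Y))$. The record is determined by $(X_0,V)$.

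The variable $X_0$ is independent of $(B,V)$. By Lemmas A.2 and A.5, every measurable fiber rule puts expected mass $O(1/N)$ on path $B$. Apply Lemma A.3 and let $N\to\infty$. ∎

### B.4 Proof of Theorem 4.1

For $d>n$, Bates [4] proves that the critical values of a $C^{d-n,1}$ map into $\mathbb R^n$ form a null set. For $d\le n$, the area formula gives the same conclusion for Lipschitz maps. Since $Z$ has a density, the rank is $n$ at $\mu$-almost every trace. Apply Proposition 2.5 with $\Gamma_n=\mathbb R^n$. ∎

### B.5 Proof of Theorem 4.2

First take $n=1$, so $d\ge2$. For $k\ge1$, set $\gamma_k=1/(dN^4(k+1)^2)$.

**Boxes.** The level-zero box is $[0,1]^d$, labelled by the interval $[0,1]$. At level $k$, bisect every box of level $k-1$, cycling through the coordinate axes and starting with the first. Shrink each half $H$ about its center by the factor $1-\gamma_k$ to obtain a box $Q$. Label the lower and upper children by the lower and upper halves of their parent's interval.

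Call $\operatorname{int}H\setminus Q$ the *collar* of $Q$. Let $c_Q$ and $c_Q^-$ be the midpoints of the intervals of $Q$ and its parent. They are $2^{-k-1}$ apart.

Let $K_*$ be the set of points that lie in a box at every level. Then

$$|K_*|=\prod_k(1-\gamma_k)^d\ge1-N^{-4}.$$

The intervals of the boxes containing $w\in K_*$ shrink to an *address* $u(w)$. All boxes at a given level contain equal measures of $K_*$, so a uniform point of $K_*$ has a uniform address. Each nondyadic address belongs to exactly one point.

Choose a smooth $\beta_Q:\mathbb R^d\to[0,1]$ that equals one on $Q$, vanishes outside $\operatorname{int}H$, and has nonzero gradient on the collar. A product of one-dimensional plateau functions with strictly monotone sides does this, with

$$\|D^i\beta_Q\|_\infty\le C_i(\gamma_k^{-1}2^{k/d})^i.$$

**Transitions.** Let $h$ have slopes in $[1/N,N]$, and choose offsets $\tau_k\in[1/4,1/2]$. For $Q$ at level $k$, write $h(c_Q)-h(c_Q^-)=\epsilon_Q\Delta_Q$, where $\epsilon_Q=\pm1$ and $\Delta_Q>0$. Put $S_k=N2^{-k}/\gamma_k$. This slope does not depend on $h$, and

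$$\frac{\gamma_k}{2N^2}\le\frac{\Delta_Q}{S_k}\le\frac{\gamma_k}2.$$

Take the piecewise linear function through

$$(0,0),\quad(\tau_k,\gamma_k\Delta_Q),\quad\Bigl(\tau_k+\frac{(1-2\gamma_k)\Delta_Q}{S_k},\,(1-\gamma_k)\Delta_Q\Bigr),\quad(1,\Delta_Q),$$

extending its first and last pieces linearly. All its slopes lie in $(0,S_k]$. Convolve it with an even nonnegative mollifier of radius $\delta_Q=\gamma_k\Delta_Q/S_k$, and call the result $\Phi_Q$. Then $\Phi_Q'>0$, $\Phi_Q(0)=0$, and $\Phi_Q(1)=\Delta_Q$. We also have $|\Phi_Q^{(i)}|\le C_iS_k\delta_Q^{1-i}$ for $i\ge1$, and

$$\Phi_Q(r)=\gamma_k\Delta_Q+S_k(r-\tau_k)\quad\text{whenever}\quad2\gamma_k\le\frac{\Phi_Q(r)}{\Delta_Q}\le1-2\gamma_k.\tag{7}$$

Define

$$T_{h,\tau}=h(1/2)+\sum_{k\ge1}\ \sum_{Q\text{ at level }k}\epsilon_Q\,\Phi_Q\circ\beta_Q.$$

At each level, the supports have disjoint interiors. For $i\le d$, the level-$k$ sum has $C^i$ norm at most $Ck^C2^{-k+ik/d}$, with $C$ depending on $d$ and $N$. Interpolation bounds its $C^{d-1,\alpha}$ norm by $Ck^C2^{-k(1-\alpha)/d}$. Hence $T=T_{h,\tau}$ lies in $C^{d-1,\alpha}$ for every $\alpha<1$.

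The sum telescopes. On $K_*$ it gives $T=h\circ u$. On the collar of $Q$ it gives $T=h(c_Q^-)+\epsilon_Q\Phi_Q\circ\beta_Q$, which is a submersion. The rest of the cube consists of box boundaries, where $T$ takes values $h(c)$ with $c$ dyadic. It follows that $T(W)$ has a density.

**Derivatives on $K_*$.** Fix $w\in K_*$. Every term of the series is constant near $w$. So the Taylor polynomials at $w$ of order at most $d-1$ are constant. We show that no approximate Taylor polynomial of higher order exists.

Otherwise there is one of order $d$, necessarily $T(w)+P(\cdot-w)$ with $P$ homogeneous of degree $d$. Fix $j\ge1$, let $k$ be a multiple of $d$, and let $Q$ be the level-$k$ box containing $w$. Among its descendants at level $k+jd$, consider those that are lowest in coordinates $2,\dots,d$. Let $A$ and $A'$ be the two that face each other across the first bisection of $Q$.

Relative to $Q$, the addresses in $A$ begin with binary digits $00$, and those in $A'$ begin with $1$. The values of $T$ on $A\cap K_*$ and $A'\cap K_*$ therefore differ by at least $2^{-k}/(4N)$. On the other hand,

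$$\operatorname{diam}(A\cup A')\le C\Bigl(2^{-j}+\sum_{i>k}\gamma_i\Bigr)2^{-k/d}.$$

So $P(\cdot-w)$ oscillates there by at most $C_P(2^{-j}+o(1))2^{-k}$ as $k\to\infty$.

Both $A\cap K_*$ and $A'\cap K_*$ have measure $2^{-k-jd}|K_*|$, which is comparable to the volume of the ball of radius $\operatorname{diam}Q$ about $w$. Each thus contains a point with Taylor remainder $o(2^{-k})$. For large fixed $j$, this is a contradiction.

**Derivatives on the collars.** Call $u\in(0,1)$ *good* if

$$\operatorname{dist}(u,2^{-k-1}\mathbb Z)>2N^2\gamma_k2^{-k-1}\qquad\text{for all }k\ge1.$$

The other points of $(0,1)$ have measure at most $4N^2\sum_k\gamma_k\le4/N^2$.

Let $u$ be good and $z=h(u)$. The fiber of $z$ contains the unique point of $K_*$ with address $u$, and it avoids all box boundaries. It meets the collar of $Q$ exactly when $u$ lies between $c_Q^-$ and $c_Q$. At each level this happens for at most one $Q$, determined by $u$.

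In such a collar, goodness puts $z$ more than $2\gamma_k\Delta_Q$ from both endpoint values. By (7), the fiber there is $\{\beta_Q=r_k\}$, where

$$r_k=\tau_k+\frac{|z-h(c_Q^-)|-\gamma_k\Delta_Q}{S_k}.$$

In a neighborhood of that hypersurface,

$$T=z+\epsilon_QS_k(\beta_Q-r_k).$$

The sign $\epsilon_Q$ depends only on $Q$. Set $r_k=\tau_k$ if no collar is met at level $k$, or if $u$ is not good. We have shown two facts:

- For good $u$, the fiber and all its Taylor data are determined by $(z,u,(r_k)_k)$.
- The shift $r_k-\tau_k$ lies in $[0,\gamma_k/2]$ and does not depend on the offsets.

**The random program.** Draw $F$ as in Lemma A.5. Independently draw uniform offsets $\tau_{b,k}\in[1/4,1/2]$, and put $t_b=T_{F_b^{-1},\tau_b}$.

Condition on $W\in K_*$, which excludes probability at most $N^{-4}$. Then $U=u(W)$ is uniform, and $Z$ is the variable $Y$ of Lemma A.5. Thus $(F,Z)$ predicts $B$ with probability $1-O(1/N)$. By the second part of that lemma, all $N$ addresses $F_b(Z)$ are good with probability $1-O(1/N)$.

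Given $(F,B,W)$, the array $r=(r_{b,k})$ has law within $2N\sum_k\gamma_k$ of the product uniform law. Hence $(B,V,r)$ has law within $O(1/N)$ of one under which $B$ is independent of $(V,r)$. When all addresses are good, $(V,r)$ determines the record. By Lemma A.2, every measurable fiber rule puts expected mass $O(1/N)$ on path $B$. Lemma A.3 completes the case $n=1$ as $N\to\infty$.

For general $n$, use this construction in dimension $d_0=d-n+1$ and return $(t_b(w),w')$, with $w'$ uniform on $(0,1)^{n-1}$. The nonexistence of Taylor polynomials of order $d_0$ follows as before, after multiplying $A$ and $A'$ by a cube of side $2^{-j-k/d_0}$ about $w'$. The record is then determined by $(V,r,w')$, and $w'$ is independent of everything else. ∎

### B.6 Proof of Theorem 5.1

Split the domains into connected components. On one component, let $m$ be the maximum rank. If $m>0$, choose an $m\times m$ minor that is not identically zero. It belongs to the Denjoy–Carleman class of the sequence $(M_{k+1}/M_1)_k$. That class is an algebra and again satisfies (3).

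All derivatives of a smooth function vanish at almost every point of its zero set. Quasianalyticity therefore forces the zero set of the minor to be null. The rank is $m$ a.e. on the component, so Corollary 3.2 applies. ∎

### B.7 Proof of Theorem 5.2

Take $g$ and $K$ from Lemma A.1 with $\varepsilon=1/N$, and put $s(y)=\int_0^y\mathbf 1_K$.

**A family of smooth programs.** Consider all tuples $F$ with slopes in $[1/(2N),2N]$ such that each $F_b(y)-y$ depends only on $s(y)$. These form a closed subset of $C(\mathbb R;\mathbb R^N)$. Put $h_b=F_b^{-1}$ and $t_b=g\circ h_b$.

We have $h_b'=1$ on $h_b^{-1}(\mathbb R\setminus K)$, and $g^{(i+1)}=0$ a.e. on $K$. The locally Lipschitz function $g^{(i)}\circ h_b$ therefore has a.e. derivative $g^{(i+1)}\circ h_b$, which is continuous. By induction,

$$t_b^{(i)}=g^{(i)}\circ h_b\qquad(i\ge0).$$

So these programs belong to $\mathcal S_M$, and the record at $g(y)$ is determined by $(y,F(y))$. Records at values outside $g(\mathbb R)$ carry no information. By Lemma A.2, we may regard the rule as a measurable strategy that makes value and trace probes of $F$. Its initial input is the answer to the trace probe at $(B,W)$, which we count as the first probe.

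Call a probe *new* if its answer has an $s$-value different from those of all earlier answers. Since $F_b(y)-y$ depends only on $s(y)$, earlier answers determine whether a probe is new. They also determine its answer if it is not.

**The plain experiment.** For each $\ell\ge2$, divide $\mathbb R$ into cells of length $2^{-\ell}$, using a uniform random shift $\omega_\ell$. Let $\psi_{\ell,j}$ be the trapezoid supported on cell $j$ that rises linearly to one over distance $4^{-\ell}$ from each endpoint. Put $a_\ell=8^{-\ell}/(2N)$ and draw $\xi_{b,\ell,j}$ uniformly from $[0,a_\ell]$. All these choices are independent. Define

$$F_b(y)=y+\sum_{\ell\ge2}\sum_j\xi_{b,\ell,j}\,\psi_{\ell,j}(s(y)).\tag{8}$$

Its slopes are within $\sum_\ell a_\ell4^\ell=1/(4N)$ of one. Let $Y=F_B^{-1}(W)\in[-1,2]$. Given $F$, the pair $(B,Y)$ has density at most $2/N$. The rule's output depends only on $F$, $Y$, and the seed, so it puts expected mass at most $6/N$ on path $B$.

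The rule halts almost surely in this experiment. Choose $k$ and $\delta>0$ so that, with probability at least $1-1/N$, it makes at most $k$ probes and the new answers have $\delta$-separated $s$-values. Fix $\ell$ large enough that

$$2^{-\ell}<\delta/4,\qquad7k\,2^{-\ell}\le1/N,$$

and put $\eta=a_\ell/(kN^2)$.

**The planted experiment.** Draw an independent uniform phase $\phi_j\in[0,1]$ for each cell at level $\ell$. In (8), replace each coefficient at that level by

$$\xi_{b,\ell,j}+\eta\,\Lambda\bigl(s(y)/\eta+\phi_j+b/N\bigr).$$

Off $K$, the slope is still one. At a.e. point of $K$, it is within $1/(2N)$ of $1+\psi_{\ell,j}(q-1)$, where $j$ is the cell containing $s(y)$. Thus the new tuple belongs to our family.

At each $y$, exactly one index $\hat b$ has $q(s(y)/\eta+\phi_j+\hat b/N)>1/N$. For the other indices, $F_b'\le2$ a.e., and $F_b'\le2/N$ a.e. where $y\in K$ and $\psi_{\ell,j}(s(y))=1$. The remaining points of $[-1,2]$ have measure at most $1/N+7\cdot2^{-\ell}\le2/N$. Consequently, $\hat b=B$ with probability at least $1-10/N$. Since $Z=g(Y)$, this prediction uses only the random parameters and $Z$.

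**Comparison of the experiments.** Let $f$ be the tuple (8) with level $\ell$ omitted. Condition on $f$, $B$, $W$, and the seed. Define the *nominal point* of a probe to be $y$ for a value probe at $y$, and $f_b^{-1}(w)$ for a trace probe at $(b,w)$. In either experiment, the answer lies within $2(a_\ell+\eta)\le4^{-\ell}$ of its nominal point.

Stop a run just before a probe if any of the following holds:

1. The run has already made $k$ probes.
2. The probe is new, and its nominal $s$-value is within $\delta/2$ of that of an earlier new probe.
3. The probe is new, and its nominal $s$-value is within $2\cdot4^{-\ell}$ of a level-$\ell$ cell endpoint.

Condition also on $\omega_\ell$. Until the run stops, each new probe falls on the plateau of a cell that is determined by the past and has not been used before. The offsets and phase of that cell are independent of all earlier answers. The next answer therefore has exactly one of the two laws in Lemma A.4, according to the experiment. Neither law depends on $\omega_\ell$.

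Coupling successive answers shows that the stopped runs have laws within $2kN\eta/a_\ell=2/N$.

In the plain experiment, conditions 1 and 2 stop the run with probability at most $1/N$, by the choice of $k$, $\delta$, and $\ell$. To bound condition 3, generate the answers using the first law of Lemma A.4, independently of $\omega_\ell$, and then apply the stopping conditions. This produces the same stopped run in law. Each of its at most $k$ nominal values is near an endpoint with probability at most $4\cdot2^{-\ell}$. So condition 3 contributes at most $1/N$.

Score a run by one if it is stopped, and otherwise by the mass that its output puts on path $B$. The expected score is at most $8/N$ in the plain experiment, hence at most $10/N$ in the planted experiment. Lemma A.3 gives a program in $\mathcal S_M$ with error at least $1-30/N$. Letting $N\to\infty$ proves the theorem. ∎
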